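# Intermediate Proximity Ranges Make Worst-case Unlabeled Multi-agent Pathfinding Logarithmically Slower

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long an optimal plan can be in $r$-Connected Unlabeled Multi-agent Pathfinding ($r$CUMAPF), where $n$ interchangeable agents move on a graph of diameter at most $D$ while links of length at most $r$ keep them connected. The worst-case makespan is known to be $\Theta(n+D)$ both for $r=1$ and for $r\ge D$. We show that this bound fails in between. For all $1\le r<D$, the worst-case optimal makespan is
$$\Theta\Big(n+D+(D-r)\log\Big(1+\frac{nr}{D-r}\Big)\Big),$$
and a plan within this bound can be computed in polynomial time. For example, $n=D$ and $r=D/2$ give $\Theta(D\log D)$. The logarithmic loss already occurs on some grid maps of maximum degree 3, and it never occurs on trees or hole-free grid maps.

## 1 Introduction

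*Multi-Agent Pathfinding* (MAPF) asks for collision-free motions that take a team of agents from initial to target vertices of a graph. In the *unlabeled* variant, any agent may end on any target. The number of time steps of a plan is its *makespan*. A basic guarantee for this variant is that travel and congestion only add up: on a graph of diameter $D$, a team of $n$ agents never needs more than $O(n+D)$ steps (Yu and LaValle 2013).

Teams that communicate over short distances must also stay together. Suzuki and Okumura (2026) model this by $r$CUMAPF. Two agents are linked when their distance is at most the *proximity range* $r$, and the links must connect the team at every step. They prove that minimizing the makespan is NP-hard for a wide set of ranges. They also point out that the available suboptimal planners handle only $r=1$.

For $r=1$, the linear guarantee survives: $n+D-1$ steps always suffice (Suzuki and Okumura 2025). For $r\ge D$, the constraint is vacuous. The strictest and the loosest constraints therefore have the same worst case, which suggests the following question: *do $O(n+D)$ steps suffice for every proximity range?*

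### Our Contribution

The answer is no, and we determine the correct bound in all three parameters. Let $M(n,D,r)$ be the largest optimal makespan over all $r$CUMAPF instances with $n$ agents on connected graphs of diameter at most $D$. The initial and target configurations of an instance are required to satisfy the proximity constraint.

**Theorem 1.** *For all integers $n\ge1$ and $1\le r<D$,*
$$M(n,D,r)=\Theta\Big(n+D+(D-r)\log\Big(1+\frac{nr}{D-r}\Big)\Big),$$
*with absolute constants. Given an instance on a graph of diameter $D$, a plan within this bound can be computed in polynomial time.*

Table 1 shows the resulting loss over the linear bound (Corollary 7). The loss is not monotone in $r$. A larger range never hurts a fixed instance, but it admits configurations that are more stretched out.

| Range | $r=1$ | $2\le r\le D/2$ | $D/2<r<D$ | $r\ge D$ |
|---|---|---|---|---|
| Loss | $\Theta(1)$ | $\Theta(\log r)$ | $\Theta\big(1+\frac{D-r}{D}\log D\big)$ | $\Theta(1)$ |
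| Source | Suzuki and Okumura 2025 | **Theorem 1** | **Theorem 1** | Yu and LaValle 2013 |

*Table 1: The value of $\sup_n M(n,D,r)/(n+D)$.*

The logarithm comes from a doubling process. A taut chain of agents wrapped around obstacles can release agents only at its ends. Released agents can build a second connection to the middle of the chain. The chain can then be cut there, which creates new ends. Our algorithm doubles the number of released agents in each phase, and collisions cost it only $O(n)$ steps over all phases. Our lower bound shows that, on suitable graphs, no plan achieves a faster order of growth.

Obstacles are essential on grid maps. For $n\ge120$ and $2\le r\le n/3$, some grid map of maximum degree 3 and diameter $O(n)$ forces makespan $\Omega(n\log r)$ (Corollary 8). On median graphs, which include trees and hole-free grid maps, $n+3D-1$ steps suffice for every $r$ (Proposition 9).

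**Open problems and future work.** Theorem 1 concerns the worst case and does not give a constant-factor approximation for individual instances. The graphs that establish the lower bound for all parameters have large degree and exponential size. We do not know whether bounded-degree graphs attain it when $r$ is close to $D$. For grid maps, it would be useful to determine how the loss depends on the number of holes.

**Paper organization.** Section 2 fixes the model, and Section 3 reviews earlier work. Sections 4 and 5 prove the upper and lower bounds of Theorem 1. Section 6 derives consequences and treats special graph classes.

## 2 Preliminaries

### 2.1 Notation

The graph $G=(V,E)$ is finite, simple, undirected and connected, and $\operatorname{dist}$ is its shortest-path distance. Its diameter is at most $D$, and we put
$$g=D-r.$$
Logarithms are natural. A *grid map* is a finite connected induced subgraph of the square grid. It is *hole-free* if all its bounded faces are unit squares.

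Let $F$ be a rooted subtree of $G$ and let $X\subseteq V$. A *block* of $X$ is a component of $F[X\cap V(F)]$. The *head* of a block is its vertex nearest to the root in $F$.

### 2.2 Problem Definition

**Proximity constraint.** The graph $G^r$ joins two vertices when their distance is at most $r$. A set $X\subseteq V$ is *$r$-connected* if $G^r[X]$ is connected.

**Problem formulation.** A *configuration* is a set of $n$ vertices, each holding one agent. In one *step*, every agent waits or moves to a neighbor. No two agents may end on the same vertex or exchange their vertices. An instance consists of $G$, $r$ and two $r$-connected configurations $S$ and $T$. A *plan* is a sequence of steps from $S$ to $T$, and it is *valid* if all its configurations are $r$-connected.

The reverse of a valid plan is valid. An exchange can be replaced by two waits without changing any configuration, so we need not check for exchanges.

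**Shifts.** Suppose that a path from $v$ to $u$ is occupied everywhere except at $u$. Advancing all its agents by one edge vacates $v$, occupies $u$, and changes nothing else. We call this a *shift from $v$ to $u$*. Shifts along vertex-disjoint paths can share one step.

## 3 Related Work

Yu and LaValle (2013) reduce unlabeled MAPF to flows in a time-expanded network. For disjoint $S$ and $T$, they obtain makespan at most $n+D-1$. Fekete et al. (2021) prove NP-hardness for $r=1$ on the empty grid. They also give a constant-factor approximation there for sufficiently thick configurations, using a stationary scaffold of agents. Fioravantes et al. (2026) study the parameterized complexity of the range constraint, mainly for labeled agents, and Suzuki and Okumura (2026) prove hardness of the unlabeled problem for $r\ge2$. The result closest to ours is the following.

**Theorem 2** (Suzuki and Okumura 2025, Proposition 6 and Corollary 8). *Any two 1-connected configurations are joined by a plan of makespan at most $n+D-1$ in which every configuration is 1-connected. It can be computed in polynomial time.*

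We use this theorem directly. Shifts, and the vertex-by-vertex filling in Proposition 4, follow the algorithm behind it. Proposition 5 uses the network of Yu and LaValle. The idea that released agents release further agents is that of the freeze-tag problem (Arkin et al. 2006), which has neither collisions nor a proximity constraint. Work on gathering with limited visibility (e.g., Castenow et al. 2022) also preserves connectivity, but it concerns local protocols in obstacle-free space. Our lower bound applies to a central planner with full information.

## 4 Proof of Theorem 1: Upper Bound

It suffices to *gather* $S$, that is, to find a valid plan from $S$ to some 1-connected configuration within the stated bound. We can then gather $T$ as well, join the two results by Theorem 2, and run the plan for $T$ backwards.

### 4.1 Subroutines

Fix a vertex $c$, the *hub*. For a set $Q\ni c$ and any $v\in V$, the *relay distance* $\rho_Q(v)$ is the minimum of $\sum_i\operatorname{dist}(x_{i-1},x_i)$ over all sequences $c=x_0,\dots,x_k=v$ in which $x_0,\dots,x_{k-1}\in Q$ and consecutive terms are within distance $r$. It is infinite if there is no such sequence.

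Let $K$ be an $r$-connected set containing $c$. A configuration $X\supseteq K$ is *$K$-packed* if $X\setminus K$ lies in the component of $c$ in $G[X]$. Such a configuration is $r$-connected. A $\{c\}$-packed configuration is 1-connected.

**Proposition 3.** *Let $K$ be $r$-connected and $c\in K\subseteq Q$. Suppose that $\rho_Q\le L$ on $Q\setminus K$, for an integer $L\ge0$. Then a valid plan of makespan at most $L$ leads from $Q$ to a $K$-packed configuration.*

*Proof.* Write $\rho=\rho_Q$ and $W=\{v\in V:\rho(v)\le L\}$. For $v\in W\setminus\{c\}$, let $x$ be the penultimate term of an optimal sequence without repetitions. Then
$$x\in Q,\qquad \operatorname{dist}(x,v)\le r,\qquad \rho(x)<\rho(v).\tag{1}$$
The neighbor of $v$ on a shortest path to $x$ also has smaller relay distance than $v$. Make it the parent of $v$. This defines a tree $F$ on $W$ with root $c$. Call a block *active* if it contains a vertex outside $K$.

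We construct configurations $X_L=Q,X_{L-1},\dots,X_0$, each one step from the previous one, such that:

1. $K\cup\{v\in Q:\rho(v)\le\theta\}\subseteq X_\theta\subseteq K\cup W$;
2. the head of each active block of $X_\theta$ has $\rho\le\theta$.

Both conditions hold for $\theta=L$. Given $X_\theta$ with $\theta\ge1$, consider the active blocks whose heads have $\rho=\theta$. For each vertex $u$ that is the parent of such a head, choose one of the corresponding blocks. In it, choose a vertex $v\notin K$ with maximum $\rho$, and shift from $v$ to $u$ along $F$. The vertices $u$ are unoccupied, and the paths are disjoint.

Every vacated vertex lies outside $K$ and has $\rho\ge\theta$, so condition 1 is preserved. For condition 2, let $w\in X_{\theta-1}\setminus K$. If $w$ is newly occupied, then $\rho(w)<\theta$. Otherwise, by the choice of $v$, the path from $w$ to its former head is still occupied. That head has $\rho<\theta$, or its parent is now occupied. In each case the new head has $\rho<\theta$.

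By (1), the set $\{v\in Q:\rho(v)\le\theta\}$ is $r$-connected, contains $c$, and is within distance $r$ of every active head. Hence each $X_\theta$ is $r$-connected. Only $c$ has $\rho=0$, so $X_0$ is $K$-packed. ∎

**Proposition 4.** *Let $Q,Q'$ be configurations, and let $K$ be $r$-connected with $c\in K\subseteq Q\cap Q'$. If $\rho_Q\le L$ on $Q\setminus K$ and $\rho_{Q'}\le L$ on $Q'\setminus K$, then a valid plan of makespan at most $2L+n-|K|$ leads from $Q$ to $Q'$.*

*Proof.* By Proposition 3 and reversibility, it suffices to join two $K$-packed configurations $X,X'$ in $k=n-|K|$ steps. List $X'\setminus K$ as $y_1,\dots,y_k$ by nondecreasing distance from $c$ in $G[X']$, and let $K_i=K\cup\{y_1,\dots,y_i\}$. Then $G[K_i]$ contains a path from $c$ to $y_i$.

Suppose that the current configuration $X$ is $K$-packed and contains $K_{i-1}$. If $y_i\in X$, do nothing. Otherwise, choose $v\in X\setminus K_{i-1}$ farthest from $c$ in $G[X]$. Since $y_i$ has a neighbor in the component of $c$, we can shift from $v$ to $y_i$.

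The vertices $y_1,\dots,y_i$ are now joined to $c$ inside $K_i$. Every other occupied vertex outside $K$ keeps its shortest path to $c$, because that path avoids $v$. The result is therefore $K$-packed and contains $K_i$. Finally, $K_k=X'$. ∎

The third subroutine moves many agents along short routes that may overlap.

**Proposition 5.** *Let $K$ be $r$-connected. Let $A=\{a_1,\dots,a_k\}$ and $Z=\{z_1,\dots,z_k\}$ be sets of $k\ge1$ vertices, disjoint from $K$ but not necessarily from each other. Suppose that each $a_i$ is joined to $z_i\ne a_i$ by a walk that stays within distance $r$ of $K$ and has at most $\ell$ vertices outside $K$. Then a valid plan of makespan at most $2(k+\ell)$ leads from $K\cup A$ to $K\cup Z$.*

*Proof.* Shorten the walks to paths $P_i$, and let $W$ consist of $K$ and all their vertices. Every set between $K$ and $W$ is $r$-connected.

Form a network with one copy of $W$ for each time $0,\dots,2(k+\ell)$. Join each copy of $v$ to the next copies of $v$ and of its neighbors in $W$. Require throughput at most 1 at every copy, and exactly 1 at the copies of vertices in $K$. Put unit supplies on $K\cup A$ in the first layer and unit demands on $K\cup Z$ in the last. An integral flow is a plan of the required kind. All bounds are integers, so it suffices to give a fractional flow.

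We move from the mass distribution $\mathbf 1_K+\mathbf 1_A$ to $\mathbf 1_K+\frac12(\mathbf 1_A+\mathbf 1_Z)$ in $k+\ell$ steps. The same construction with $A$ and $Z$ interchanged, run backwards, gives the second half.

Cut each $P_i$ at its inner vertices outside $K\cup A$. This gives at most $\ell$ sections. In each of the steps $s,\dots,s+k-1$, send mass $1/(2k)$ forward across every edge of the $s$-th section. Over all paths, a vertex sends at most $1/2$ per step. There are three kinds of vertices.

- A vertex of $K$ receives as much as it sends in every step, so it always holds 1.
- At a vertex of $A$, the paths passing through are balanced in the same way. As a source, it loses $1/(2k)$ in each of the first $k$ steps. If it is also a target, it regains these amounts no earlier than it loses them. It thus holds between $1/2$ and 1.
- Any other vertex holds at most $1/(2k)$ for each path passing through it, and forwards that mass in the next step. As a target, it accumulates at most $1/2$.

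No vertex holds more than 1 or sends more than it holds. Each path delivers mass $1/2$, as required. ∎

### 4.2 Construction

Let $\beta=\lceil D/r\rceil$, so that $\beta r\le2D$. If $n\le4\beta$, any hub $c\in S$ gives $\rho_S\le8D$ on $S$, and Proposition 3 gathers $S$. We therefore assume $n>4\beta$.

**Clusters.** We use a standard tree partition. In a rooted tree with more than $4\beta$ vertices, take a deepest vertex $q$ with at least $4\beta$ proper descendants. Collect whole subtrees of its children until they contain at least $4\beta$ vertices. Each subtree has at most $4\beta$ vertices, so we collect fewer than $8\beta$. We call the collected set a *cluster* and $q$ its *anchor*.

Apply this once to an arbitrarily rooted spanning tree of $G^r[S]$. Call the cluster $C_0$, and choose its anchor $q_0$ as the hub $c$. From now on, root the spanning tree at $c$. Delete $C_0$, and keep cutting off clusters until at most $4\beta$ vertices remain. The remaining vertices other than $c$ form a last, possibly empty, cluster with anchor $c$.

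This partitions $S\setminus\{c\}$ into clusters $C_0,\dots,C_m$ with anchors $q_0,\dots,q_m$, where $m\ge1$. They have the following properties.

- The parent of each vertex of $C_i$ lies in $C_i\cup\{q_i\}$.
- Every cluster has fewer than $8\beta$ vertices. All but one have at least $4\beta$, so $4\beta m\le n$.
- The cluster $C_0$ has at least $4\beta$ vertices and contains no anchor.

The clusters $C_1,\dots,C_m$ contain at most $m$ anchors in total. Renumber them in nondecreasing order of the number of anchors they contain. Then $C_1\cup\dots\cup C_j$ contains at most $j$ anchors for every $j$.

**Tethers.** We release the agents cluster by cluster, leaving the anchors occupied. Let $S_j$ be $S$ without the non-anchor vertices of $C_0\cup\dots\cup C_j$, and let $S_{-1}=S$. Let $R_j$ consist of $q_1,\dots,q_j$ and the anchors in $C_1\cup\dots\cup C_j$. Thus $R_0=\emptyset$, $|R_j|\le2j$, and $S_m=R_m\cup\{c\}$.

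A *tether* for an anchor $q$ is a set $\{x_1,\dots,x_k\}$ with $k\le\beta-1$ such that consecutive terms of $c,x_1,\dots,x_k,q$ are within distance $r$. Every anchor has a tether, on a shortest path from $c$.

**Phases.** Consider the sequence $-1,0,1,2,4,\dots,m$, whose positive terms are the powers of two below $m$ and then $m$ itself. Write $j^+$ for the term after $j$, and put $m^+=m$. There is one *phase* for each term $j<m$. It releases the agents of $S_j\setminus S_{j^+}$.

**Claim 1.**

- *(a) If $j\ge0$ and $Y$ is a union of tethers that includes one for each anchor in $R_j$, then $S_j\cup Y$ is $r$-connected.*
- *(b) Every term $j$ satisfies $|S_j|+(\beta-1)|R_{j^+}|\le n$.*
- *(c) There are $O(1+\log(1+nr/g))$ phases, and the sum of $n-|S_{j^+}|$ over all phases is $O(n)$.*

*Proof.* (a) The set $\{c\}\cup R_j\cup Y$ is $r$-connected. Any other vertex of $S_j$ lies in a cluster $C_i$ with $i>j$, so its parent lies in $S_j$. Following parents, we reach $R_j\cup\{c\}$.

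(b) The case $j=-1$ is immediate. For $j=0$, we have $n-|S_0|\ge4\beta$ and $|R_1|\le2$. For $j\ge1$, we have $n-|S_j|\ge4\beta j-j$ and $|R_{j^+}|\le4j$.

(c) The first statement follows from $m\le n/\beta\le nr/g$. For the second, $n-|S_j|\le8\beta(j+1)$. The terms grow geometrically, so the sum is $O(\beta m)=O(n)$. ∎

### 4.3 Correctness

We implement phase $j$ in $O(g+n-|S_{j^+}|)$ steps and then finish gathering in $O(D)$ steps. By Claim 1(c), this gives the upper bound.

**Short ranges ($r<g$).** Here $D<2g$. Fix one tether for each anchor, and let $Y_j$ be the union of the tethers for $R_j$. By Claim 1(b), the set $S_j\cup Y_{j^+}$ has at most $n$ vertices. Pad it to a configuration $Q_j$ by repeatedly adding an unoccupied vertex nearest to $c$. Note that $Q_{-1}=S$. The relay distances in $Q_j$ are bounded as follows.

- A padding vertex has relay distance at most $D$, since all vertices nearer to $c$ are occupied.
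- A vertex of $Y_{j^+}\cup R_{j^+}$ has relay distance at most $\beta r\le2D$.
- A vertex of $S_j\setminus S_{j^+}$ lies in a fully occupied cluster whose anchor is in $R_{j^+}\cup\{c\}$. Its relay distance is at most $2D+8\beta r\le18D$.

The set $K=S_{j^+}\cup Y_{j^+}$ lies in $Q_j\cap Q_{j^+}$ and is $r$-connected by Claim 1(a). Proposition 4 therefore leads from $Q_j$ to $Q_{j^+}$ in at most $36D+n-|S_{j^+}|$ steps. Every vertex of $Q_m$ has relay distance at most $2D$, so Proposition 3 with $K=\{c\}$ finishes.

**Long ranges ($g\le r$).** Here $\beta=2$, and clusters have at most 15 vertices. A phase may now be too short for an agent to walk to the hub. It is enough, however, to come within range of it.

**Claim 2.** *Let $\operatorname{dist}(a,p)\le r$, and let $q$ be any vertex. Some walk of length at most $2g$ starts at $a$, stays within distance $r$ of $p$, and ends within distance $r$ of $q$.*

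*Proof.* Walk toward $p$ until the distance to $p$ is at most $r-g$. Then walk toward $q$ until the distance to $q$ is at most $r$. Each part has length at most $g$. ∎

Let $N$ be the set of vertices within distance $r$ of $c$. For $j\le k$, a configuration $Q$ has *type $(j,k)$* if $S_j\subseteq Q\subseteq S_j\cup N$ and every anchor in $R_k$ is within distance $r$ of a vertex of $Q\cap N$. Such a vertex is a tether for that anchor. The configuration $S$ has type $(-1,0)$, and we alternate between two operations.

*Releasing: from type $(j,j^+)$ to type $(j^+,j^+)$.* Each vertex of $S_j\setminus S_{j^+}$ has a depth between 1 and 15 below the anchor of its cluster. We perform one round for each depth, from 15 down to 1. Let $a_1,\dots,a_k$ be the vertices of the current depth that lie outside $N$, and let $K$ be the rest of the current configuration.

No round vacates a vertex of $N$, so $S_{j^+}\cup(K\cap N)$ is $r$-connected by Claim 1(a). The parent of a vertex of $S_j\setminus S_{j^+}$ is an anchor or a vertex of that set of smaller depth. Hence $K$ is $r$-connected and contains the parent of every $a_i$.

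For $i=1,\dots,k$, apply Claim 2 to $a_i$, its parent, and $q=c$. The resulting walk ends in $N$. Extend it along a shortest path in the connected graph $G[N]$ to a nearest vertex
$$z_i\in N\setminus(K\cup\{z_1,\dots,z_{i-1}\}).$$
The extended walk stays within distance $r$ of $K$ and has at most $2g+1+k$ vertices outside $K$. Proposition 5 performs the round in $O(g+k)$ steps, and $k\le n-|S_{j^+}|$.

If some $z_i$ does not exist, we add $a_i,\dots,a_k$ to $K$ and move only the preceding agents. Afterwards, all of $N$ is occupied. Since $D\le2r$, every vertex then has relay distance at most $D$, and Proposition 3 finishes the gathering at once.

*Tethering: from type $(j,j)$ to type $(j,j^+)$, for $0\le j<m$.* Reserve one occupied vertex of $N$ as a tether for each anchor in $R_j$. We first decide the new positions, treating the anchors $q\in R_{j^+}\setminus R_j$ one at a time.

By Claim 1(b), some agent is on an unreserved vertex $a\notin S_j$, and this vertex lies in $N$. Claim 2 with $p=c$ gives a walk in $N$ from $a$ to a vertex $z$ within distance $r$ of $q$. Reserve $z$. If $z$ is unoccupied after the earlier decisions, relocate the agent to $z$. Otherwise, leave it where it is.

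An agent on a reserved vertex is never chosen. Each agent is therefore relocated at most once, and the destinations are distinct. The agents that stay form a set $K\subseteq S_j\cup N$ that avoids the destinations and contains $S_j$ and the tethers for $R_j$. This set is $r$-connected by Claim 1(a). Proposition 5 performs all relocations in $O(g+n-|S_j|)$ steps, which is within the budget of phase $j$.

In a configuration of type $(m,m)$, every occupied vertex has relay distance at most $2r$, so Proposition 3 finishes.

In both cases, the algorithm uses polynomially many shortest-path and flow computations on networks of polynomial size. This proves the upper bound and the algorithmic statement of Theorem 1.

## 5 Proof of Theorem 1: Lower Bound

For the term $n+D$, take a path on $D-1$ vertices and two cliques $S,T$ of size $n$. Join its first vertex to all of $S$ and its last vertex to all of $T$. The diameter is $D$. Some agent first enters the path at step $n$ or later and needs $D-1$ further steps.

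This proves the lower bound when $\min\{n,r\}=1$ or $g<480$, because in those cases $g\log(1+nr/g)=O(n+D)$. From now on, $n,r\ge2$.

### 5.1 Construction

**Combs.** A *comb* with tooth length $h$ is a connected graph made of three parts:

- a path $P$, the *spine*, of length at least $(n-1)r$, whose vertices we identify with $0,1,2,\dots$ in order;
- a graph $H$ disjoint from $P$;
- vertex-disjoint paths of length $h$, the *teeth*, each leading through new vertices from its *foot* on $P$ to its *tip* in $H$.

**Hamming combs.** When the teeth are short, we must prevent one agent in $H$ from being within range of many tips. In a *Hamming comb*, the vertices of $H$ are the words of length $d$ over the alphabet $V(P)$, where
$$r+2h\le d\le r+2h+3.$$
Two words are adjacent if they differ in one position. Every spine vertex $x$ is the foot of a tooth, whose tip is the constant word $x\cdots x$.

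**Configurations.** Both configurations lie on the spine:
$$S=\{0,r,\dots,(n-1)r\},\qquad T=\{0,1,\dots,n-1\}.$$

**Proposition 6.** *Let $G$ be a comb with $h\ge120$. Suppose that $h\ge3r$ or that $G$ is a Hamming comb. Then every valid plan from $S$ to $T$ has makespan at least*
$$\frac h{120}\log\Big(1+\frac{30(n-1)(r-1)}h\Big).$$

This proposition completes the proof of Theorem 1. For $g\ge480$, take a Hamming comb with $h=\lfloor g/4\rfloor$ and $d=D-2h$. Every vertex is within distance $h$ of $H$, so the diameter is at most $2h+d=D$. Since $(n-1)(r-1)\ge nr/4$, the makespan is $\Omega(g\log(1+nr/g))$.

### 5.2 Correctness

We prove Proposition 6 with a potential that measures how far the team is from being a taut chain. For a vertex $v$, let $\delta(v)$ be its distance to the spine, and let $f(v)$ be a nearest spine vertex. Its *weight* is
$$w(v)=\min\{r,2\delta(v)\}.$$
If $\delta(v)\le r$, the *shadow* $I(v)$ is the closed real interval with center $f(v)$ and length $r-w(v)$, possibly a single point. If $\delta(v)>r$, the shadow is empty. Put
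$$U(Q)=\bigcup_{v\in Q}I(v),\qquad \Phi(Q)=nr-|U(Q)|,$$
where $|U(Q)|$ is the total length. Subadditivity of length gives
$$\Phi(Q)\ge\sum_{v\in Q}w(v).\tag{2}$$
Moreover, $\Phi(S)=0$ and $\Phi(T)=(n-1)(r-1)$.

**Claim 3.** *If $u$ and $v$ are adjacent and $I(u)$ has positive length, then every point of $I(u)$ is within distance 1 of $I(v)$.*

*Proof.* We have $\delta(u)<r/2$, so $\delta(v)\le r$ and $I(v)\ne\emptyset$. If $uv$ is a spine edge, the shadows differ by a unit translation. Otherwise it suffices to show $f(u)=f(v)$, since the half-lengths differ by at most 1.

This is clear for an edge of a tooth. If $uv$ is an edge of $H$, then $h<r$, so $G$ is a Hamming comb. The word $v$ has at most $\delta(u)-h+1<d/2$ letters different from $f(u)$. The tip of $f(u)$ is thus the unique nearest tip to $v$. ∎

**Claim 4.** *If $Q$ is $r$-connected, then $U(Q)$ has at most $1+30\Phi(Q)/h$ components.*

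*Proof.* Let $G_0$ be the tree $G-V(H)$. A *group* is a maximal subset of $Q\setminus V(H)$ that is $r$-connected with respect to distances in $G_0$.

The shadows of a group have a connected or empty union. Indeed, nonempty shadows with the same center intersect. If $u,v$ are within distance $r$ in $G_0$ and $f(u)\ne f(v)$, then
$$|f(u)-f(v)|\le(r/2-\delta(u))+(r/2-\delta(v)),$$
so their shadows are nonempty and intersect.

We are done if $Q$ is a single group. Otherwise, for each group, choose a member $u$ within distance $r$ of some $v\in Q$ outside the group, and choose a shortest path from $u$ to $v$. This path does not lie in $G_0$. Its first vertex in $H$ is a tip, which we call the *exit* of the group.

*Case 1: $h\ge3r$.* Vertices of $H$ have empty shadows, so it suffices to count the groups with a nonempty shadow. Such a group has a member with $\delta\le r$, and its chosen member has $\delta(u)\ge h-r$. Along a link, $\delta$ changes by at most $r$. The group therefore has a member with $ir<\delta\le(i+1)r$ for every integer $i\ge1$ with $ir<h-r$.

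There are at least $h/r-2\ge h/(3r)$ such integers, and each of these members has weight $r$. By (2), there are at most $3\Phi(Q)/h$ such groups.

*Case 2: $h<3r$.* Here $G$ is a Hamming comb. We first show that at most two groups share an exit. Let $x$ be the foot of that exit. Among three groups, two would have chosen members $u,u'$ on the same side of $x$, say $x\le f(u)\le f(u')$.

If $f(u')=x$, both lie on the tooth of $x$ within distance $r$ of its tip, and so within distance $r$ of each other in $G_0$. Otherwise $\delta(u')+f(u')-x\le r-h$, and their distance in $G_0$ is at most
$$\delta(u)+\delta(u')+f(u')-f(u)\le h+(r-h)=r.$$
Either way, $u$ and $u'$ lie in the same group, a contradiction.

Next we count exits. Distinct tips are at distance $d>r$ in $H$, so a chosen path stays in $H$ after its exit. It ends at a word $v\in Q$ in which the letter of the exit appears at least $d-r\ge2h$ times. The word $v$ has exactly $\delta(v)-h$ letters different from $f(v)$. Since $\delta(v)\ge h$, it accounts for at most
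$$1+\frac{\delta(v)-h}{2h}\le\frac{\delta(v)}h$$
exits. We also have $\delta(v)\le h+d\le r+3h+3\le10r$, and hence $\delta(v)\le10w(v)$.

Each group and each agent in $H$ contributes at most one interval to $U(Q)$. By (2), the number of components is at most
$$\sum_{v\in Q\cap V(H)}\Big(1+\frac{2\delta(v)}h\Big)\le\frac3h\sum_{v\in Q\cap V(H)}\delta(v)\le\frac{30\,\Phi(Q)}h.\qquad∎$$

*Proof of Proposition 6.* Put $\lambda=h/30\ge4$, and consider a step from $Q$ to $Q'$ in a valid plan. By Claim 3, all but finitely many points of $U(Q)$ lie within distance 1 of $U(Q')$. Claim 4 gives
$$|U(Q)|\le|U(Q')|+2\big(1+\Phi(Q')/\lambda\big).$$
This rearranges to
$$(1-2/\lambda)\big(\Phi(Q')+\lambda\big)\le\Phi(Q)+\lambda.$$
Since $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$, one step multiplies $\Phi+\lambda$ by at most $e^{4/\lambda}$. This quantity must grow from $\lambda$ to $\lambda+(n-1)(r-1)$, which gives the stated bound. ∎

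## 6 Algorithmic Consequences

We first justify Table 1. It shows by what factor a complete planner must, in the worst case, extend the usual time horizon $n+D$.

**Corollary 7.** *For $1\le r<D$,*
$$\sup_{n\ge1}\frac{M(n,D,r)}{n+D}=\Theta\Big(1+\frac{D-r}{D}\log r\Big).$$

*Proof.* From $1+nr/g\le r(1+n/g)$, we get $g\log(1+nr/g)\le g\log r+n$. This gives the upper bound. For the lower bound, take $n=D$, so that $1+nr/g\ge r$. ∎

**Corollary 8.** *For every $n\ge120$, there is a grid map of maximum degree 3 and diameter at most $8n+4$ with the following property. For each $2\le r\le n/3$, some instance with $n$ agents has optimal makespan at least $\frac n{120}\log r$.*

*Proof.* We draw a comb with $h=n$. Let $H$ be the row from $(0,0)$ to $(4n,0)$. For $0\le i\le n$, a tooth runs from the tip $(4i,0)$ to the foot $(4i,n)$. For $0\le i<n$, the spine runs from $(4i,n)$ to $(4i+4,n)$ through the corners
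$$(4i+1,n),\quad(4i+1,2n),\quad(4i+3,2n),\quad(4i+3,n).$$
This is an induced subgraph of the grid with maximum degree 3. Its spine has length $n(2n+4)\ge(n-1)r$. Every vertex is within distance $2n+2$ of $H$, which gives the bound on the diameter. Since $h\ge3r$, Proposition 6 applies, and the argument of its logarithm is at least $r$. ∎

Holes are necessary for such an example. A graph is *median* if, for any three vertices, exactly one vertex lies on a shortest path between each two of them. Trees are median. Hole-free grid maps are squaregraphs, which are also median (see Bandelt, Chepoi, and Eppstein 2010).

**Proposition 9.** *For every $r\ge1$, every instance on a median graph of diameter $D$ has a valid plan of makespan at most $n+3D-1$, computable in polynomial time.*

*Proof.* Let $F$ be a lexicographic breadth-first search tree with root $c$ and parent map $p$, and put $p(c)=c$. Bénéteau et al. (2022, Theorem 4.5 of the arXiv version) show that, in a median graph, the parents of adjacent vertices other than $c$ are adjacent. Thus $p$ does not increase distances, and every set $p^t(S)$ is $r$-connected.

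Starting from $X_0=S$, we maintain a configuration $X_t\supseteq p^t(S)$ in which the head of every block lies in $p^t(S)$. Such a configuration is $r$-connected. To obtain $X_{t+1}$, consider each vertex $u$ that is the parent of a head other than $c$. Choose one of the corresponding blocks, and shift from a deepest vertex of that block to $u$ along $F$. These shifts are disjoint.

No vacated vertex is the parent of a vertex of $X_t$, so $p(X_t)\subseteq X_{t+1}$. In particular, $p^{t+1}(S)\subseteq X_{t+1}$, and no vertex of $X_t$ other than $c$ is a head of $X_{t+1}$. Every head of $X_{t+1}$ is therefore the image under $p$ of a head of $X_t$, which preserves the invariant.

Since $p^D(S)=\{c\}$, the configuration $X_D$ is a single block. We gather $T$ in the same way and apply Theorem 2. ∎
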